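# Minimax Estimation of Spatial Decay Curves and Boundaries from Nearest-Source Distances: The Cost of Colliding Rings

Claude

*Autonomous unpublished manuscript*

**Abstract.** Studies of spatial spillovers often replace the location of each observation by its distance to the nearest source. This paper determines what that reduction costs. When the rings around two sources first touch, the decay curve generally acquires a square-root singularity, however smooth the outcome is on the map. For $N$ randomly placed sources, $n$ observations and a twice differentiable outcome surface, the minimax rate for the curve from (distance, outcome) pairs is $\max\{n^{-2/5},\min(\sqrt{N/n},\,n^{-3/8})\}$. Once $N\ge n^{1/4}$, no additional smoothness improves on $n^{-3/8}$. Recording the second-nearest distance restores $n^{-2/5}$ through a simple change of kernel weights. Treatment effect boundaries inherit the loss. With many sources, a boundary at a fixed level has rate $n^{-3/8}$, and one defined relative to the source level has rate $n^{-1/3}$, at every order of smoothness from two upward.

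## 1 Introduction

Distance to the nearest plant, road junction or redevelopment site is a standard regressor in applied work. It turns a map of outcomes into one decay curve, from which the reach of a treatment can be read.

Kikuchi (2025) estimates such a curve, $m(d)=\mathbb E[Y\mid D=d]$, where $Y$ is the NO₂ concentration and $D$ is the distance to the nearest of 318 coal plants. The spatial boundary is the first distance at which $m$ falls to $\varepsilon m(0)$. That paper assumes that $m$ is twice continuously differentiable and reports the rate $n^{-2/5}$. Its algorithm begins by discarding everything except the distance and the outcome.

This paper asks what that first step costs. Dispersion physics gives reasons for the outcome to be smooth on the map. The curve $m$, however, averages the map over a family of rings that collide as they grow. I start from a smooth map and derive the best attainable rates with and without the discarded information.

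### 1.1 Main Findings

**Finding 1: A smooth map does not give a smooth curve.** At half the distance between two neighboring plants, $m$ generally has infinite slope. Two exactly exponential plumes already produce this.

**Finding 2: The optimal rate depends on the number of plants.** For a twice differentiable map and $N$ randomly placed plants, the rate for $m(d)$ from distances is $n^{-2/5}$ up to $N=n^{1/5}$. It is $\sqrt{N/n}$ between $n^{1/5}$ and $n^{1/4}$, and $n^{-3/8}$ thereafter. The lower bound holds even if every plant location is known.

**Finding 3: One more distance repairs the loss.** With the second-nearest distance, a kernel average with nonnegative weights attains $n^{-2/5}$ however many plants there are.

**Finding 4: Extra smoothness cannot be exploited from the nearest distance alone.** For a map with $s\ge2$ derivatives and $N\ge n^{1/3}$, the minimax rates are as follows.

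| Target | From nearest distance | From coordinates |
|---|---|---|
| Decay curve $m(d)$ | $n^{-3/8}$ | $n^{-s/(2s+1)}$ |
| Boundary at a fixed level | $n^{-3/8}$ | $n^{-s/(2s+1)}$ |
| Boundary at level $\varepsilon m(0)$ | $n^{-1/3}$ | $n^{-s/(2s+2)}$ |

For scale, Kikuchi's 13.9 million cells per year give $n^{1/4}\approx61$ and $n^{1/3}\approx240$, against 318 plants. This comparison ignores constants.

### 1.2 Contributions

**1. Matching bounds.** The upper and lower bounds agree without logarithmic factors.

**2. Estimators for colliding rings.** One kernel is exactly unbiased for square-root singularities outside its bandwidth, up to a negligible truncation. A second construction avoids the singularities by smoothing along ellipses.

**3. A bias bound for every layout.** Among layouts that leave a fixed share of the rings exposed, the worst rate is $n^{-1/4}$. Six plants suffice to produce it.

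### 1.3 Relation to Literature

#### 1.3.1 Distance-Based Estimation

Butts (2023) and Kikuchi (2025) estimate treatment effect curves nonparametrically in distance. The closest work is on boundary discontinuity designs. Cattaneo, Titiunik and Yu (2025a) regress on the distance to one point of an assignment boundary. They show that kinks in that boundary can leave the induced regression only Lipschitz, giving bias of order $h$. They also obtain an $n^{-1/4}$ minimax bound over a class of irregular boundaries.

The idea that reduction to a distance can destroy smoothness is theirs. Here the mechanism is the collision of rings around different sources. The rates hold for typical layouts, and their dependence on the number of sources is determined.

Sawada et al. (2024) observe that the distance to a point has vanishing density at zero, and Gaïffas (2005) gives rates for such designs. This accounts for the exponent $s/(2s+2)$ in the table, but not for the cap at $1/3$.

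#### 1.3.2 Integrals over Curves

With coordinates, $m(d)$ is an integral over a curve. Chen and Gao (2025) establish the rate $n^{-s/(2s+1)}$ for regular level sets, and Cattaneo, Titiunik and Yu (2025b) treat curves with corners. Theorem 4.3 is a version of this known benchmark that is uniform in the layout.

#### 1.3.3 Geometry of Distance Functions

The critical points of a nearest-point distance are well understood (Siersma, 1999; Bobrowski and Adler, 2014). The collisions below occur at midpoints of edges of the Gabriel graph. Decomposing a union of discs by Voronoi cells is also standard (Edelsbrunner, 1995). The first estimator uses classical Abel inversion, and the second is related to the reflection correction of Schuster (1985).

### 1.4 Roadmap

Section 2 sets up the model, and Section 3 derives the shape of the curve. Section 4 gives the estimators and rates. Section 5 treats arbitrary layouts and conventional smoothers, and Section 6 concludes. Longer proofs are in Appendix A.

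## 2 Theoretical Framework

### 2.1 Data Generating Process

Identify the plane with $\mathbb C$. A *layout* is a finite nonempty set $S$ of plants. Let $D(x)\le D'(x)$ be the distances from $x$ to the nearest and second-nearest plants. The study region is $\Omega=\{D\le1\}$, so the unit of length is the sampling radius.

For an integer $s\ge2$, let $\mathcal G_s$ be the class of functions on the plane whose partial derivatives of orders $0,\dots,s$ are continuous and bounded by one.

**Assumption 2.1 (Sampling).** Given $S$, the $(X_i,Y_i)$, $i\le n$, are i.i.d., with $X_i$ uniform on $\Omega$. Moreover $\mathbb E[Y_i\mid X_i]=g(X_i)$ for some $g\in\mathcal G_s$, and $\operatorname{Var}(Y_i\mid X_i)\le1$.

Write $D_i=D(X_i)$ and $D_i'=D'(X_i)$. I compare three data sets: *pairs* $(D_i,Y_i)$, *triples* $(D_i,D_i',Y_i)$, and *coordinates* $(X_i,Y_i)$.

### 2.2 Typical Layouts and Minimax Rates

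**Assumption 2.2 (Random Layout).** $S$ is a Poisson process of fixed intensity $\lambda>0$ on a square of area $N/\lambda$.

Fix a target, a data set and $\alpha\in(0,1/4)$. Let $\mathcal R_\alpha(S)$ be the infimum of the $\delta$ for which some estimator errs by more than $\delta$ with probability at most $\alpha$, under every admissible distribution. The estimator may use $S$.

**Definition 2.1 (Minimax Rate).** The minimax rate is $r_{n,N}$ if, for each $\alpha$, there are $c,C>0$ such that, for all sufficiently large $n$ and $N$,
$$c\,r_{n,N}\le\mathcal R_\alpha(S)\le C\,r_{n,N}$$
with probability at least $1-\alpha$ over the layout.

Constants may depend on $\alpha$, $\lambda$, $s$, the kernels and the fixed parameters of the target. They never depend on $n$, $N$ or the bandwidth.

## 3 Identification and Shape of the Decay Curve

Define
$$F_g(r)=\sum_{z\in S}\int_0^{2\pi}g(z+re^{i\phi})\,\mathbf 1\{D(z+re^{i\phi})=r\}\,d\phi,\qquad L(r)=F_1(r).$$
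Thus $L(r)>0$ is the total exposed angle of the rings of radius $r$. It is nonincreasing because Voronoi cells are convex. Polar coordinates in each cell give, for bounded $\varphi$,
$$\int_\Omega\varphi(D)\,g=\int_0^1\varphi(r)F_g(r)\,r\,dr .$$
Hence $D_i$ has density $f(r)=rL(r)/|\Omega|$, and $m=F_g/L$.

Consider a side $\sigma$ of the Voronoi cell of $z$, lying on the bisector of $z$ and $z'$. Its *half-distance* is $t=t_\sigma=|z-z'|/2$. Measure angles $\psi$ at $z$ from the direction of $z'$, and let the side occupy $[\psi_1,\psi_2]\subset[-\pi/2,\pi/2]$. Write $G(r,\psi)$ for $g$ in these polar coordinates.

In this sector, a point at radius $r$ lies outside the cell exactly when $|\psi|<a_t(r)$, where
$$a_t(r)=\arccos\min(1,t/r).$$
Therefore
$$F_g(r)=\sum_{z\in S}\int_0^{2\pi}g(z+re^{i\phi})\,d\phi-\sum_\sigma A_\sigma(r),\qquad A_\sigma(r)=\int_{[-a_t(r)]}^{[a_t(r)]}G(r,\psi)\,d\psi, \tag{1}$$
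where $[\cdot]$ clips to $[\psi_1,\psi_2]$. In particular, $m$ is continuous and is identified from pairs on all of $[0,1]$.

**Theorem 3.1 (Collision Singularity).** *Let $g$ be Lipschitz. Suppose that exactly one pair of plants has half-distance $t<1$, and that all other plants are farther than $t$ from its midpoint $x$. Then, as $u\downarrow0$,*
$$m(t+u)=m(t)+\frac{4\sqrt{2/t}}{L(t)}\,\big(m(t)-g(x)\big)\sqrt u+O(u).$$

*Proof.* Every term of (1) is Lipschitz near $t$, except those of the two sides through $x$. For these sides $\psi_1<0<\psi_2$. Since $a_t(t+u)=\sqrt{2u/t}+O(u^{3/2})$,
$$F_g(t+u)=F_g(t)-4g(x)\sqrt{2u/t}+O(u).$$
Apply this also to $g=1$ and divide. ∎

*Remark 3.1.* Take two plants and $g(y)=e^{-\kappa|y-z|}+e^{-\kappa|y-z'|}$. Then $g(x)>m(t)$, so the right derivative of $m$ at $t$ is $-\infty$. If instead a midpoint is cleaner than the pooled ring average, the right derivative is $+\infty$. The first case violates the smoothness assumption of Kikuchi (2025), and the second also violates its monotonicity assumption.

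## 4 Nonparametric Estimation

Every curve estimator in this section has the form
$$\hat m_w=\frac{\sum_iw(X_i)Y_i}{\sum_iw(X_i)},$$
truncated to $[-1,1]$ and set to zero if the denominator vanishes. Fix $d\in(0,1)$.

### 4.1 Estimation from the Nearest Distance

Choose $q\in C^\infty(\mathbb R)$ with $q=0$ on $(-\infty,0]$, $q(v)=\sqrt v$ for $v\ge1$, and
$$\int_0^1(q(v)-\sqrt v)\,v^j\,dv=0,\qquad j=0,1.$$
The last conditions can be met by adding two bump functions to any smooth interpolant.

**Definition 4.1 (Abel Kernel Estimator).** Set
$$W(u)=\frac2\pi\int_0^u\frac{q''(v)}{\sqrt{u-v}}\,dv,\qquad w=\frac1{hD}\,W\!\Big(\frac{d-D}h\Big)\mathbf 1\{d/2\le D\le d\}.$$

**Theorem 4.1 (Rate from Pairs).** *Under Assumptions 2.1 and 2.2 with $s=2$, the minimax rate for $m(d)$ from pairs is*
$$r_{n,N}=\begin{cases}n^{-2/5},&N\le n^{1/5},\\ \sqrt{N/n},&n^{1/5}\le N\le n^{1/4},\\ n^{-3/8},&N\ge n^{1/4}.\end{cases}$$
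*For $N\ge n^{1/4}$, the rate is $n^{-3/8}$ for every $s\ge2$. The Abel kernel estimator attains these rates with $h=n^{-1/4}$ if $N\ge n^{1/4}$, and otherwise with $h=\min(n^{-1/5},c_\alpha/N)$ for a small $c_\alpha>0$.*

*Remark 4.1.* The exponents have a simple interpretation. A window of width $h$ contains about $Nh$ collisions, and each can move the curve by $\sqrt h/N$. The curve therefore behaves as if it had $3/2$ derivatives. With fewer plants, it is better to use a window of width about $1/N$, which fits between collisions.

### 4.2 Estimation from Two Distances

Let $K$ be a bounded even probability density supported on $[-1,1]$, and let $K_h=h^{-1}K(\cdot/h)$.

**Definition 4.2 (Two-Distance Estimator).** Set
$$w=d^{-1}\,\mathbf 1\{D+D'>2d\}\,\big[K_h(D-d)+K_h(D'-d)\big].$$

**Theorem 4.2 (Rate from Triples).** *Under Assumptions 2.1 and 2.2 with $s=2$, the minimax rate for $m(d)$ from triples is $n^{-2/5}$. The two-distance estimator attains it with $h=n^{-1/5}$.*

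*Remark 4.2.* Where $D'>d+h$, these are the ordinary kernel weights. Near a collision, the estimator smooths along the ellipses on which $D+D'$ is constant. It needs neither the layout nor $N$.

### 4.3 Estimation from Coordinates

**Theorem 4.3 (Benchmark).** *Under Assumption 2.1, for every layout and every $h\le\min(d,1-d)$, some estimator of $m(d)$ from coordinates has root mean squared error at most*
$$C_s\big(h^s+(nhf(d))^{-1/2}\big).$$
*Under Assumption 2.2, the minimax rate from coordinates is $n^{-s/(2s+1)}$.*

### 4.4 Boundary Estimation

Let $d^*=\inf\{r:m(r)\le\tau\}$. A *fixed* threshold is a known $\tau$ with $|\tau|\le1/4$. The *relative* threshold is $\tau=\varepsilon m(0)$ with $\varepsilon\in(0,1)$. In view of Remark 3.1, I replace monotonicity by a condition on the crossing.

**Assumption 4.1 (Transversal Crossing).** For fixed $0<d_-<d_+<1$ and $\gamma>0$, we have $d^*\in[d_-,d_+]$ and
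$$\frac{m(r)-\tau}{d^*-r}\ge\gamma\qquad\text{for all }r\in[d_-,d_+]\setminus\{d^*\}.$$

**Theorem 4.4 (Boundary Rates).** *Let Assumptions 2.1, 2.2 and 4.1 hold, with $N\ge n^{1/3}$ and $\gamma$ a sufficiently small constant.*

*(i) For a fixed threshold, the minimax rate for $d^*$ is $n^{-3/8}$ from pairs and $n^{-s/(2s+1)}$ from coordinates.*

*(ii) For the relative threshold, it is $n^{-1/3}$ from pairs and $n^{-s/(2s+2)}$ from coordinates.*

*The upper bounds hold for every $\gamma>0$.*

*Remark 4.3.* The cap in (ii) comes from plants that are very close together. Such a pair counts twice in $m(0)$, but essentially once after its rings have merged. In this planar model, the relative boundary cannot be estimated from pairs at rate $n^{-2/5}$ for any $s$.

## 5 Extensions and Robustness

### 5.1 Arbitrary Layouts

**Theorem 5.1 (Worst Layout).** *Let Assumption 2.1 hold. For every layout, the Abel kernel estimator with $h=n^{-1/2}$ has root mean squared error at most $C\,n^{-1/4}|S|/L(d)$. Conversely, for every $s$ and all large $n$, there is a six-plant layout with $L(d)\ge\pi|S|$ on which estimation of $m(d)$ from pairs has $\mathcal R_\alpha\ge c\,n^{-1/4}$.*

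### 5.2 Conventional Smoothers

**Theorem 5.2 (Bias of Linear Smoothers).** *Let Assumptions 2.1 and 2.2 hold, and fix $C_0$. If $h$ is small enough and $Nh$ is large enough, then with probability at least $1-\alpha$ over the layout there is a $g\in\mathcal G_s$ with the following property. Every estimator $\sum_i\ell_iY_i$ of $m(d)$ whose weights are functions of $D_1,\dots,D_n$ with $|\ell_i|\le C_0/(nh)$ has absolute bias at least $c\,h^{3/2}$.*

At the rule-of-thumb bandwidth $h\asymp n^{-1/5}$, this bias is at least of order $n^{-3/10}$. It dominates the nominal standard error $n^{-2/5}$.

## 6 Conclusion

Reducing locations to the nearest-source distance changes the rate at which decay curves and boundaries can be learned. With many sources, ring collisions limit the effective smoothness of the curve to $3/2$.

**Practical implications.** Keep the coordinates when possible. Otherwise keep the second-nearest distance, which recovers the usual rate for the curve under two derivatives.

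**Limitations.** The results assume independent observations and uniform sampling. They are worst-case over outcome surfaces, and for a particular surface the singularities may partly cancel. The lower bounds use two-valued outcomes, and no constants are optimized.

## Appendix A: Proofs

A statement holds *typically* if, for any prescribed probability below one, it holds with that probability over the layout, for suitable constants and large $n$ and $N$. Finitely many such statements typically hold together. Bandwidths are assumed small.

### A.1 Preliminaries

**Ratio estimators.** For a weight $w$ supported in $\Omega$, put $B=\sup_{g\in\mathcal G_s}|\int wg-F_g(d)|$. Then
$$\big(\mathbb E(\hat m_w-m(d))^2\big)^{1/2}\le\frac C{L(d)}\Big(B+\Big(\frac{|\Omega|}n\int w^2\Big)^{1/2}\Big). \tag{2}$$
Indeed, $\hat F=|\Omega|n^{-1}\sum w(X_i)Y_i$ has bias at most $B$ and variance at most $2|\Omega|n^{-1}\int w^2$. So does $\hat L$, defined with $Y_i=1$. Considering separately $\hat L\ge L/2$ and $\hat L<L/2$ gives
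$$|\hat m_w-m|\le4\big(|\hat F-F_g|+|\hat L-L|\big)/L,$$
which proves (2). The bound also holds at $d=0$.

**Poisson counts.** The Mecke formula (Last and Penrose, 2017, Theorem 4.4) states that, for $\varphi\ge0$,
$$\mathbb E\sum_{z_1,\dots,z_k\in S\text{ distinct}}\varphi(z_1,\dots,z_k,S)=\lambda^k\int\mathbb E\,\varphi(z_1,\dots,z_k,S\cup\{z_1,\dots,z_k\})\,dz,$$
where each $z_j$ ranges over the square. Write $t=|z-z'|/2$, and let $\rho$ be the circumradius of $z,z',z''$. Then
$$\mathbb E\sum_{(z,z'):\,t\le1}\varphi(t)\le CN\int_0^1\varphi(t)\,t\,dt, \tag{3}$$
$$\mathbb E\sum_{(z,z',z''):\,\rho\le1}\varphi(\rho,t)\le CN\int_0^1\!\int_0^{\pi/2}\varphi(\rho,\rho\cos\psi)\,d\psi\,d\rho. \tag{4}$$
For (4), parametrize a triple by its circumcenter, $\rho$ and three angles $\phi_j$. The Jacobian is at most $C\rho^3$, the center ranges over an area at most $CN$, and $t=\rho|\sin((\phi_1-\phi_2)/2)|$.

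Distinct Voronoi sides give distinct ordered pairs. A side together with an endpoint gives an ordered triple whose circumradius is the distance from the plant to that endpoint.

**Isolated plants.** Place at least $cN$ disjoint square tiles of side 10 in the layout square. Call a tile *single* or *double* if it contains exactly one or exactly two plants, all within distance 2 of its center. Rings of radius at most 1 around these plants are not cut by outside plants.

Tiles are independent. Each is single with probability at least $c$. Each is double, with half-distance in a given interval $I\subset[0,1]$, with probability at least $c\int_It\,dt$. By Chebyshev's inequality, any such count typically exceeds half its mean, provided the mean exceeds a large constant. In particular, writing $N_1$ for the number of single tiles, typically
$$cN\le N_1\le|S|\le2N,\qquad|\Omega|\asymp N,\qquad L(r)\asymp N\ \text{ on }[0,1]. \tag{5}$$

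### A.2 Bias of the Abel Kernel

**Lemma A.1.** *We have $|W(u)|\le C(1+u)^{-9/2}$, $\int_0^\infty W=1$, $\int_0^\infty uW=0$, and*
$$\int_0^\infty W(u)\sqrt{(v-u)_+}\,du=q(v). \tag{6}$$

*Proof.* Since $\int_y^v\sqrt{(v-u)/(u-y)}\,du=\frac\pi2(v-y)$, the left side of (6) equals $\int_0^vq''(y)(v-y)\,dy=q(v)$.

Next, $W$ is the second derivative of $\frac2\pi\int_0^uq(v)(u-v)^{-1/2}dv$. With $\sqrt v$ in place of $q$, this integral is linear in $u$. So for $u>1$,
$$W(u)=\frac3{2\pi}\int_0^1(q(v)-\sqrt v)(u-v)^{-5/2}\,dv,$$
and the two moment conditions give the decay.

Finally, $|\sqrt{(1-x)_+}-1+x/2|\le Cx^2$ for $x\ge0$. Dividing (6) by $\sqrt v$ gives
$$1=\int W-\frac1{2v}\int uW+O(v^{-2})\qquad(v\to\infty),$$
which determines both moments. ∎

Put $\omega(x)=h(1+x/h)^{-2}$, so that $\int_0^\infty\omega=h^2$. For a side $\sigma$ of the cell of $z$ with $t_\sigma<d$, define two gaps:

- $u_\sigma=d-t_\sigma$.
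- $v_\sigma=d-\rho$, where $\rho$ is the largest distance in $[d/2,d]$ from $z$ to an endpoint of $\sigma$. If there is no such endpoint, $v_\sigma=\infty$ and $\omega(v_\sigma)=0$.

**Lemma A.2.** *For every layout, the Abel weight satisfies $\int w^2\le C|S|/h$ and*
$$B\le Ch^2|S|+C\sum_{\sigma:\,t_\sigma<d}\Big[\sqrt h\,\mathbf 1\{u_\sigma<h\}+\omega(u_\sigma)+\frac{h^2+\omega(v_\sigma)}{\sqrt{u_\sigma\vee h}}\Big]. \tag{7}$$
*The constants are uniform for $d$ in compact subsets of $(0,1)$.*

*Proof.* The first claim follows from $L\le2\pi|S|$ and $\int W^2<\infty$. The bias is $TF_g$, where
$$T\Phi=\int_0^{d/2h}W(u)\Phi(d-hu)\,du-\Phi(d).$$

*Step 1: two basic bounds.* Suppose $\Phi$ and $\Phi'$ are bounded by $C$ on $[d/2,d]$ and $\Phi''$ is a finite measure. Taylor's formula at $d$ and Lemma A.1 give
$$|T\Phi|\le Ch^2+C\int\omega(d-y)\,|\Phi''|(dy). \tag{8}$$
Here $Ch^2$ covers the truncation at $u=d/2h$. For $0<t<d$, (6) gives
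$$\big|T\sqrt{(\cdot-t)_+}\big|\le Ch^2+C\sqrt h\,\mathbf 1\{d-t<h\}. \tag{9}$$
By (8), the full circles in (1) contribute at most $Ch^2|S|$.

*Step 2: an unclipped arc.* Let $a=a_t$ and $P(r)=\int_0^{a(r)}G(r,\psi)\,d\psi$. If $t<d/4$, then $P$ has two bounded derivatives on $[d/2,d]$.

Otherwise put $x=r-t$. For $x>0$,
$$a=\arctan\big(\sqrt{r^2-t^2}/t\big)=\sqrt x\,k(r),$$
where $k$ has derivatives bounded uniformly in $t$. Differentiating,
$$P''=a''G(r,a)+(a')^2G_\psi(r,a)+2a'G_r(r,a)+\int_0^aG_{rr}\,d\psi .$$
Insert $G(r,a)=G(t,0)+aG_\psi(t,0)+O(x)$ and $G_\psi(r,a)=G_\psi(t,0)+O(\sqrt x)$. Since $aa''+(a')^2=(a^2/2)''=O(1)$, we get
$$P''=G(t,0)k(t)\,(\sqrt x)''+O(x^{-1/2}).$$

Thus $P-G(t,0)k(t)\sqrt{x_+}$ vanishes for $x\le0$ and has a bounded derivative. Its second derivative is bounded by $C\delta_t+Cx^{-1/2}\mathbf 1\{x>0\}\,dr$. Splitting the integral at $u/2$ shows that
$$\int_0^u\omega(y)(u-y)^{-1/2}dy\le\frac{Ch^2}{\sqrt{u\vee h}}.$$
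So (8) and (9) give, with $u=d-t$ and in both cases,
$$|TP|\le C\Big[\sqrt h\,\mathbf 1\{u<h\}+\omega(u)+\frac{h^2}{\sqrt{u\vee h}}\Big]. \tag{10}$$
The same holds with $-a$ in place of $a$.

*Step 3: clipping.* The clipped limits in $A_\sigma$ change formula only when the ring passes an endpoint of $\sigma$. Hence on $[(d-v_\sigma)\vee(d/2),\,d]$, each limit is either constant or equal to $\pm a(r)$. Let $\tilde A_\sigma$ use these same formulas on all of $[d/2,d]$. By (8) and Step 2, $T\tilde A_\sigma$ obeys the bound (10).

The difference $A_\sigma-\tilde A_\sigma$ vanishes when $d-r\le v_\sigma$. The limits of the two integrals agree at $d$ and move by at most $a(d)-a(r)$. Since $a'(r)\le C(r-t)^{-1/2}$ for $r>t$,
$$|A_\sigma(r)-\tilde A_\sigma(r)|\le C\min\Big\{\sqrt{d-r},\ \frac{d-r}{\sqrt{u_\sigma}}\Big\}.$$
Integrating against $|W(u)|$ over $u>v_\sigma/h$ gives
$$|T(A_\sigma-\tilde A_\sigma)|\le C\,\omega(v_\sigma)/\sqrt{u_\sigma\vee h}.$$
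Summing over sides proves (7). ∎

### A.3 Upper Bound in Theorem 4.1

By (3) and (4), the right side of (7) has expectation at most $CNh^{3/2}$. By Markov's inequality, (2) and (5), the root mean squared error is typically at most $C(h^{3/2}+(nh)^{-1/2})$. Taking $h=n^{-1/4}$ gives $n^{-3/8}$.

Now let $h\le c_\alpha/N$ with $c_\alpha\le1$. By (3), the probability that any indicator in (7) is nonzero is at most $Cc_\alpha$. The sums of $\omega(u_\sigma)$ and of $h^2/\sqrt{u_\sigma}$ have expectation at most $CNh^2$.

For the remaining sum, use $\omega(v)\le Nh^2(Nv)^{-2}$ and $u_\sigma\ge\rho-t_\sigma$. That sum is then at most $Nh^2Z$, where
$$Z=\sum_{(z,z',z''):\ d/2\le\rho\le d}\big(N(d-\rho)\big)^{-2}(\rho-t)^{-1/2}.$$
In (4) we have $\rho-t\ge c\psi^2$ on this range. So, for $\Lambda>0$,
$$\mathbb P(Z>\Lambda)\le\mathbb E\min(1,Z/\Lambda)\le CN\int_0^{\pi/2}\!\!\int_0^\infty\min\Big(1,\frac C{\Lambda\psi N^2v^2}\Big)dv\,d\psi\le\frac C{\sqrt\Lambda}.$$
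Thus typically $B\le CNh^2$, and the root mean squared error is at most $C(h^2+(nh)^{-1/2})$. The choice $h=\min(n^{-1/5},c_\alpha/N)$ gives $C\max(n^{-2/5},\sqrt{N/n})$. Chebyshev's inequality converts these bounds into bounds on $\mathcal R_\alpha$. ∎

### A.4 Upper Bound in Theorem 4.2

The weight vanishes unless $|D-d|\le h$, so $\int w^2\le C|S|/h$. By (2) and (5), it suffices to prove $\mathbb EB\le CNh^2$. All error bounds below are uniform in $g\in\mathcal G_2$.

*Step 1: a sum over plants.* Define
$$I_{zz'}(y)=\mathbf 1\{|y-z|+|y-z'|>2d\},\qquad w^*(y)=\sum_zK_h(|y-z|-d)\prod_{z'\ne z}I_{zz'}(y).$$
The terms of the two nearest plants add up to $d\cdot w(y)$. Another plant contributes only if it and the two nearest plants are all at distances in $[d-h,d+h]$ from $y$. The expected number of such triples is at most $Ch^3$, and is zero outside a region of area $CN$. Hence $\mathbb E\int|w^*-d\cdot w|\le CNh^2$.

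*Step 2: reduction to pairs.* With $y_x=z+(d+x)e^{i\phi}$,
$$\int w^*g=\sum_z\iint K_h(x)(d+x)g(y_x)\prod_{z'\ne z}I_{zz'}(y_x)\,d\phi\,dx .$$
If the product is evaluated at $y_0$ instead, it indicates the exposed part of the ring. Since $K$ is even, the expression then equals $d\cdot F_g(d)+O(|S|h^2)$.

It remains to control the difference of the two products. Let $V_{zz'}(y)$ indicate that all plants other than $z,z'$ are farther than $d$ from $y$. Replace the difference by
$$\sum_{z'\ne z}\big[I_{zz'}(y_x)-I_{zz'}(y_0)\big]V_{zz'}(y_0). \tag{11}$$
A factor can change only if $\big||y_0-z'|-d\big|\le2h$. Let $k$ be the number of such $z'\neq z$. The replacement is exact if $k\le1$, and errs by at most $2k(k-1)$ otherwise. By the Mecke formula, its total expected cost is at most $CNh^2$.

*Step 3: one pair.* Combine the two terms of (11) that belong to an unordered pair $\{z,z'\}$ with half-distance $t$. They vanish if $t>d$. Pairs with $t\le2h$ contribute $O(1)$ each, hence at most $CNh^2$ in expectation by (3).

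Let $2h<t<d$. By the law of cosines, $I_{zz'}(y_x)=1$ exactly when the angle from the direction of the other plant exceeds $\psi_x$, where
$$\cos\psi_x=\frac{t^2+xd}{t(d+x)}=\tanh\big(\ell+\operatorname{artanh}(x/t)\big),\qquad\ell=\operatorname{artanh}(t/d).$$
The function $\arccos\circ\tanh-\pi/2$ is odd and has bounded derivatives. Its symmetric second difference at $\ell$ with step $y$ vanishes at $\ell=0$, and is therefore at most $Cy^2\min(1,\ell)$ in absolute value. Consequently $\eta_x=\psi_x-\psi_0$ satisfies
$$|\eta_x|\le Ch/t,\qquad|\eta_x+\eta_{-x}|\le Ch^2/t\qquad(|x|\le h). \tag{12}$$

The two circles of radius $d$ meet at one point on each side of the line $zz'$. Treat each side separately. Let $\xi(\eta)$ be the point on the circle about $z$ at angle $\psi_0+\eta$, and let $\xi'(\eta)$ be its mirror image in the bisector. Writing $V=V_{zz'}$, the contribution of this side is
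$$d\int K_h(x)\int_{\eta_x}^0\big[(gV)(\xi(\eta))+(gV)(\xi'(\eta))+O(h)\big]\,d\eta\,dx .$$

The points $\xi'(\eta)$ and $\xi(-\eta)$ are obtained by rotating $\xi(0)$ through the same angle about $z'$ and about $z$. They are therefore within $2t|\eta|\le Ch$ of each other. The values of $V$ at these points differ only if a third plant lies in a set of area at most $Ch$. By (12), replacing $\xi'(\eta)$ by $\xi(-\eta)$ and dropping the $O(h)$ term costs at most $Ch^2/t$ in expectation over the other plants.

What remains is $d\int K_h(x)\Phi(\eta_x)\,dx$, where
$$\Phi(b)=\int_b^0\big[(gV)(\xi(\eta))+(gV)(\xi(-\eta))\big]\,d\eta$$
is odd and 2-Lipschitz. Since $K$ is even, (12) bounds this by $Ch^2/t$. By (3), the sum of $h^2/t$ over pairs has expectation at most $CNh^2$. ∎

### A.5 Upper Bounds in Theorems 4.3 and 4.4

**Coordinates.** Let $\mathcal K$ be a bounded kernel on the unit disc with integral one and vanishing moments of orders $1,\dots,s-1$. Let $\mu_d$ be the measure $g\mapsto F_g(d)$, and take $w=h^{-2}\mathcal K(\cdot/h)*\mu_d$. Taylor's formula gives $B\le CL(d)h^s$.

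Take a disc $U$ of radius $h\le d$. From each exposed ring point in $U$, draw the segment of length $h$ toward its plant. These segments stay in their own Voronoi cells, so they sweep an area of at least $\mu_d(U)\,hd/2$. They also lie in a disc of radius $2h$. Hence $\mu_d(U)\le8\pi h/d$, and
$$\int w^2\le\|w\|_1\|w\|_\infty\le\frac{CL(d)}{hd}.$$
Now (2) gives the bound in Theorem 4.3. By (5), the resulting rate typically holds uniformly on $[d_-,d_+]$.

At $d=0$ we have $\int w^2\le Ch^{-2}\#\{(z,z')\in S^2:|z-z'|\le2h\}$, which has expectation at most $CN/h^2$. With $h=n^{-1/(2s+2)}$, this estimates $m(0)$ at rate $n^{-s/(2s+2)}$.

**The source level from pairs.** Take $w=2h^{-2}\mathbf 1\{D\le h\}$. By (1),
$$|F_g(r)-F_g(0)|\le C|S|r^2+\pi\,\#\{\sigma:t_\sigma<r\}.$$
So $\mathbb EB\le CNh^2$ by (3), while $\int w^2\le C|S|/h^2$. The choice $h=n^{-1/6}$ gives the rate $n^{-1/3}$.

**Uniformity in $d$ from pairs.** Let $h=n^{-1/4}$ and $N\ge n^{1/3}$. For an interval $I\subset[0,1]$ of length $h$, let $Z$ count the ordered pairs with half-distance in $I$ and the ordered triples with circumradius in $I$. Write $Z=\sum_QZ_Q$ according to the unit square $Q$ containing the first plant.

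The variable $Z_Q$ depends only on the plants within distance 2 of $Q$, and is at most the cube of their number. Bound $Z_Q^{j-1}$ in this way and apply the Mecke formula to the remaining factor. This gives $\mathbb EZ_Q^j\le Ch$ for $1\le j\le8$.

The squares split into 25 classes, within each of which the $Z_Q$ are independent. For independent centered variables, Rosenthal's (1970) inequality states that
$$\mathbb E\Big(\sum\xi_j\Big)^8\le C\Big[\Big(\sum\mathbb E\xi_j^2\Big)^4+\sum\mathbb E\xi_j^8\Big].$$
It yields $\mathbb P(Z>CNh)\le C(Nh)^{-4}$. Since $h^{-1}(Nh)^{-4}\le n^{-1/12}$, a union bound over a covering shows that typically $Z\le CNh$ for every such $I$.

Summing (7) over consecutive intervals now gives $B\le CNh^{3/2}$ simultaneously for all $d\in[d_-,d_+]$.

**Inversion.** In each case of Theorem 4.4, we now have an estimator of $m(r)-\tau$ whose root mean squared error is at most $\delta$ at every $r\in[d_-,d_+]$. Here $\delta$ is a constant times the claimed rate.

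Take a grid on $[d_-,d_+]$ with spacing between $\delta/2$ and $\delta$. Let $\hat d$ be the first grid point with a nonpositive estimate, or $d_+$ if there is none. By Assumption 4.1, the sign is wrong at a grid point $r$ with probability at most $\delta^2/(\gamma|r-d^*|)^2$. These probabilities sum to at most $C/\Lambda$ over $|r-d^*|\ge\Lambda\delta$. Outside that event, $|\hat d-d^*|\le(\Lambda+1)\delta$. ∎

### A.6 Lower Bounds in Theorems 4.1–4.4

I use Le Cam's two-point method (Tsybakov, 2009, Chapter 2). Let $Y\in\{-1,1\}$, and compare surfaces $g_0\in\frac13\mathcal G_s$ and $g_0+p$, with $p\in\frac16\mathcal G_s$. The law of a binary outcome is determined by its mean. So, bounding the Kullback–Leibler divergence by the $\chi^2$ divergence and using (5),
$$\mathrm{KL}_{\rm pairs}\le\frac{Cn}{N^2}\int_0^1F_p(r)^2\,r\,dr,\qquad\mathrm{KL}_{\rm coordinates}\le\frac{Cn}N\int_\Omega p^2. \tag{13}$$
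If the divergence is at most $1/2$, Pinsker's inequality bounds the total variation distance by $1/2$. Then $\mathcal R_\alpha$ is at least half the difference between the two targets.

Fix a smooth $\zeta$ equal to one on $|x|\le3$ and zero on $|x|\ge4$. To give a single or double tile *weight* $b$ means to add $\theta b\,\zeta(\cdot-\text{center})$ to $p$. This term equals $\theta b$ on the unit discs of the tile's plants and vanishes on the rest of $\Omega$. Its contribution to $F_p(r)$ is
$$2\pi\theta b\quad\text{(single tile)},\qquad\theta b\,\big(4\pi-4a_t(r)\big)\quad\text{(double tile)}.$$
The supports are disjoint, so bounded weights and a small $\theta$ give $p\in\frac16\mathcal G_s$.

**Perturbation I: collisions near $d$.** If $Nh$ exceeds a large constant $\Lambda$, there are typically $M\asymp Nh$ disjoint groups of three double tiles with half-distances
$$t_1\in[d-2h,d-h],\qquad t_2\in[d+h,d+2h],\qquad t_3\in[d+3h,d+4h].$$
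Give them the weights
$$b_1=1,\qquad b_2=-\frac{t_3-t_1}{t_3-t_2},\qquad b_3=\frac{t_2-t_1}{t_3-t_2}.$$
Then $|b_j|\le6$ and $\sum b_j=\sum b_jt_j=0$. Each group contributes $-4\theta H(r)$ to $F_p$, where $H=\sum_jb_ja_{t_j}$. This function has three properties.

- $H=0$ for $r\le d-2h$, and $|H|\le C\sqrt h$ for $r\le d+8h$.
- $|H|\le Ch^2(r-d)^{-3/2}$ for $r\ge d+8h$. This follows from Taylor's formula in $t$, because $|\partial_t^2a_t(r)|=t(r^2-t^2)^{-3/2}$.
- For $|r-d|\le h/2$, we have $H=a_{t_1}\asymp\sqrt h$ and $|H'|\le C/\sqrt h$.

Thus $\int H^2\le Ch^2$, and (13) gives $\mathrm{KL}_{\rm pairs}\le Cn\theta^2h^4$. The value $m(d)$ moves by an amount of order $\theta h^{3/2}$.

Choose $h=\max(n^{-1/4},\Lambda/N)$ and $\theta=\theta_0n^{-1/2}h^{-2}\le\theta_0$, with $\theta_0$ small. The divergence is then at most $1/2$, and the separation is of order
$$(nh)^{-1/2}\asymp\min\big(n^{-3/8},\sqrt{N/n}\big).$$

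**Perturbation II: close pairs.** Let $N\ge n^{1/3}$ and $h=\Lambda n^{-1/6}$. There are typically $M\asymp Nh^2$ disjoint groups, each consisting of

- a double tile with $t_1\in[h,2h]$, given weight $-1$;
- a double tile with $t_2\in[3h,4h]$, given weight $t_1/t_2$;
- a single tile, given weight $1-t_1/t_2$.

Each group contributes $4\theta H(r)$, where now
$$H(r)=\frac{t_1}{t_2}\arcsin\min(1,t_2/r)-\arcsin\min(1,t_1/r).$$
We have $H(0)\le-\pi/6$. The linear terms of the arcsines cancel, so $|H|\le C\min(1,h^3/r^3)$, and $|H'|\le Ch^3$ on $[d_-,d_+]$.

Hence $\mathrm{KL}_{\rm pairs}\le Cn\theta^2h^6\le1/2$ for a small constant $\theta$. The value $m(0)$ falls by an amount of order $h^2\asymp n^{-1/3}$.

**Perturbations III and IV: ordinary bumps.** Let $\beta$ be smooth, supported on $[-1,1]$, and equal to one on $[-\frac12,\frac12]$. Summing over the plants $z$ of single tiles, set
$$p_{\rm III}=\theta h^s\sum_z\beta\Big(\frac{|\cdot-z|-d}h\Big),\qquad h=n^{-1/(2s+1)},$$
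$$p_{\rm IV}=-\theta h^s\sum_z\beta\Big(\frac{|\cdot-z|}h\Big),\qquad h=n^{-1/(2s+2)}.$$
In both cases $\mathrm{KL}_{\rm coordinates}\le C\theta^2$. The first moves $m(d)$, and the second lowers $m(0)$, by an amount of order $h^s$.

**The curve.** Take $g_0=0$. Perturbation III gives the lower bound $n^{-s/(2s+1)}$ for coordinates, and hence for triples and pairs. Together with Perturbation I, this completes Theorems 4.1–4.3.

**The boundary.** Let $d=(d_-+d_+)/2$. Fix a smooth $\chi$ equal to $d^2-|x|^2$ on $|x|\le1$ and zero on $|x|\ge2$. Take
$$g_0=\tau_0+\theta_1\sum_z\chi(\cdot-z),$$
summed over the plants of single tiles, with $\theta_1$ a small constant. For a fixed threshold, set $\tau_0=\tau$. For the relative threshold, set $\tau_0=\frac\varepsilon{1-\varepsilon}\theta_1d^2N_1/|S|$, so that $\tau_0=\varepsilon m(0)$ under $g_0$.

If $\tau_1$ is the threshold under $g_0+p$, the corresponding curve satisfies
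$$L(r)\big(m(r)-\tau_1\big)=2\pi\theta_1N_1(d^2-r^2)+F_p(r)+(\tau_0-\tau_1)L(r). \tag{14}$$
For $p=0$, the boundary is $d$, and Assumption 4.1 holds for small $\gamma$ by (5). Let $\delta$ denote the claimed rate.

For a fixed threshold, use Perturbation I for pairs and III for coordinates. Then $\delta=o(h)$ and $|F_p|\le CN\delta$ everywhere. On $|r-d|\le h/2$ we have $|F_p|\asymp N\delta$ and $F_p'=o(N)$. So (14) has slope at most $-cN$ in this window, and its first term dominates outside it. It has a single zero, at a distance of order $\delta$ from $d$, and Assumption 4.1 holds.

For the relative threshold, use Perturbation II for pairs and IV for coordinates. Then $\tau_0-\tau_1\asymp\delta$ and $|F_p|\le CN\delta$ everywhere. On $[d_-,d_+]$ we have $|F_p|+|F_p'|=o(N\delta)$. The last term of (14) is positive, continuous, nonincreasing and of order $N\delta$. So (14) is positive on $[0,d_-]$ and decreases at rate at least $cN$ on $[d_-,d_+]$. Its zero is again at a distance of order $\delta$ from $d$, and Assumption 4.1 holds. This completes Theorem 4.4. ∎

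### A.7 Proofs of Theorems 5.1 and 5.2

*Theorem 5.1.* Each summand in (7) is at most $C\sqrt h$. By planarity, the Voronoi cells have at most $6|S|$ sides in total. So $B\le C|S|\sqrt h$, and (2) with $|\Omega|\le\pi|S|$ gives the upper bound.

For the lower bound, let the layout consist of one group from Perturbation I, with $h=n^{-1/2}$. Each pair has exposed angle at least $2\pi$, so $L\ge\pi|S|$. The divergence is at most $Cn\theta^2h^2=C\theta^2$, and the separation is of order $\theta\sqrt h=\theta n^{-1/4}$. ∎

*Theorem 5.2.* Let $g=p$ be Perturbation I, built at scale $h'=\eta h$ with a small constant amplitude $\theta$. Then $|m(d)|\ge c\,(h')^{3/2}$. Also $\int|H|\le C(h')^{3/2}$, so $\mathbb E|m(D_i)|\le C(h')^{5/2}$. Hence
$$\Big|\mathbb E\sum_i\ell_iY_i\Big|\le\frac{C_0}h\,\mathbb E|m(D_1)|\le CC_0\,\eta\,(h')^{3/2}.$$
For a small constant $\eta$, this is at most $|m(d)|/2$, so the absolute bias is at least $c\,h^{3/2}$. ∎
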